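\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathptmx,hyperref}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Tow}{Tow}

\begin{document}

\title{A tower law for the niches of particle swarm optimization\\ with wide ring neighborhoods and full-rank noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Particle swarm optimization on a ring is used to locate several global minimizers in one run: the swarm splits into niches, with oscillating particles between them. We study how long the niches last, without any stagnation hypothesis. The ring has a large fixed radius and its $S$ particles start independently, with positive density near each minimizer. The parameters are order-2 stable with social coefficient above one, as in the standard calibration. The cost has finitely many global minimizers, near which it is a power of a function with a nondegenerate minimum. In dimension one the algorithm is the classical one. In higher dimension its diagonal random matrices receive arbitrarily small random off-diagonal entries. We prove that, with probability tending to one, every minimizer keeps a particle converging to it geometrically during a time which is at least a tower of exponentials of height proportional to $\log S$. If one minimizer is much flatter than the others, this order of height is exact: that minimizer ends up capturing the whole ring, while it captures a fully connected swarm in polynomial time. Both results rest on a linear convergence theorem for a group of particles guided from outside. They yield confidence regions for the whole set of global minimizers.
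\end{abstract}

\section{Introduction}

Particle swarm optimization (PSO) is a derivative-free method due to Eberhart and Kennedy \cite{EK}. Each particle is pulled, with random strength, towards the best point that it has visited and towards the best point visited by its neighbors. With the \emph{global} topology all particles are neighbors. With the \emph{ring} topology they are placed on a cycle and only communicate locally.

On a function with several global minimizers a ring breaks into arcs, called niches, which converge to different minimizers. Li \cite{Li} found experimentally that these niches are stable and made the ring a standard tool of multimodal optimization (see also \cite{Cheng}). Bruned, Mas and Wlodarczyck \cite{BMW} observed the same picture on Himmelblau's function and separated its two regimes. Particles inside a niche converge exponentially fast, while particles on a border oscillate between two minimizers. They proved a limit theorem for each regime, with confidence regions for the optimum in view. To do so they assumed that the best positions stagnate or nearly so, and they singled out the control of these positions as the difficult point.

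The theory of PSO has followed two main lines.
\begin{itemize}
\item The first studies one particle under hypotheses on its attractors: deterministic stability \cite{CK}, second moments \cite{Poli,CE}, Lyapunov exponents \cite{HEJ} and limit laws \cite{BMW}.
\item The second asks whether a fully connected swarm reaches one optimum. It may fail to do so \cite{BE,LW}. In dimension one, Schmitt and Wanka \cite{SW} obtain convergence to a local optimum for suitable parameters, and Schmitt \cite{Sch} obtains a linear rate on unimodal functions. In higher dimension there is strong evidence that some coordinates of a small swarm can freeze too early \cite{RSW}. Recent guarantees and scaling limits concern regularized, noisy or continuous-time models \cite{HQR,BHK,HKT,BDY}.
\end{itemize}
To our knowledge, no theorem says whether a ring keeps its niches, or for how long.

We first fix the model. The cost is $f:\R^d\to\R^+$ and the particles are indexed by $s\in\mathbb Z/S\mathbb Z$. They move according to
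\begin{equation}\label{pso}
\left\{\begin{aligned}
v^s_{n+1}&=\omega v^s_n+c_1R^s_{1,n}(p^s_n-x^s_n)+c_2R^s_{2,n}(g^s_n-x^s_n),\\
x^s_{n+1}&=x^s_n+v^s_{n+1}.
\end{aligned}\right.
\end{equation}
The personal best starts from $p_0^s=x_0^s$ and is replaced by $x^s_{n+1}$ when $f(x^s_{n+1})<f(p^s_n)$. The \emph{guide} $g^s_n$ is the best of the points $p^{s'}_n$, $s'\in\mathcal V(s)$, ties being broken in a fixed order. On the ring of radius $r$, $\mathcal V(s)=\{s-r,\dots,s+r\}$. The entries of the $d\times d$ matrices $R^s_{1,n},R^s_{2,n}$ are independent of each other and of the initial data. They are uniform on $[0,1]$ on the diagonal and uniform on $[-\eta,\eta]$ elsewhere. Classical PSO is the case $\eta=0$. We assume $\eta>0$, which we call full-rank noise. \emph{For $d=1$ this changes nothing.} For $d\ge2$ it is an arbitrarily small perturbation, close in spirit to the small random rotations of \cite{WKG}. It is scale invariant and adds no noise floor.

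Our aim is to find the lifetime of the niches. For stable parameters, regular minimizers and a large fixed radius, we show that it is at least a tower of exponentials of height of order $\log S$. The reason is the following. A particle whose personal best has accuracy $e^{-\gamma t}$ changes niche only by landing exponentially close to another minimizer. An oscillating particle needs a time exponential in $t$ to do so. Meanwhile it shields the particles behind it, which go on converging. Each layer of a niche therefore costs one more exponential, and a random start creates niches with a number of layers of order $\log S$. The main work is to prove that shielded particles do converge, whatever the border does.

The paper is organized as follows. Section \ref{sec:main} states three results: the lower bound, a matching upper bound when one minimizer is much flatter than the others, and the convergence theorem behind both. Section \ref{sec:ex} gives examples and Section \ref{sec:concl} discusses the limitations. The proofs are in Section \ref{sec:proofs} and in the Appendix.

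\section{Main results}\label{sec:main}

The Euclidean norm is denoted $|\cdot|$. Set $\Tow(0)=1$, $\Tow(j+1)=\exp(\Tow(j))$ and $\Tow(u)=\Tow(\lfloor u\rfloor)$. \emph{With high probability} means with probability tending to one as $S\to\infty$, everything else being fixed. We need three assumptions.

\medskip
\noindent$\mathbf A_1$: $0<\omega<1$, $c_1>0$, $c_2>1$, $\eta>0$ and, with $c=(c_1+c_2)/2$,
\[
2c\,\frac{1-\omega}{1+\omega}\Big(1+\omega-\frac c2\Big)>\sigma^2:=(c_1^2+c_2^2)\Big(\frac1{12}+\frac{(d-1)\eta^2}3\Big).
\]
\noindent$\mathbf A_2$: $f$ is continuous, tends to infinity at infinity, and vanishes exactly at $m_1,\dots,m_k$, $k\ge2$. For each $i$ there is $q_i>0$ such that $f^{1/q_i}$ is $C^2$ near $m_i$, with a positive definite Hessian at $m_i$. We fix $L$ strictly larger than the condition numbers of these Hessians.

\smallskip
\noindent$\mathbf A_3$: The $x_0^s$ and $v_0^s$ are independent, with compactly supported laws that depend neither on $s$ nor on $S$. The law of $x^s_0$ has a bounded density, bounded away from zero near each $m_i$, and $\inf_{0<\eps\le1}\eps^{-d}\P(|v^s_0|\le\eps)>0$.
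\medskip

A constant is \emph{structural} if it depends only on $d,\omega,c_1,c_2,\eta,L$. For a small level $f_0$, fixed in Section \ref{sec:first}, the set $\{f<f_0\}$ is a disjoint union of neighborhoods $W_i$ of the $m_i$, called wells. The \emph{lifetime} of the niches is
\[
T_S=\inf\{n:\ \text{some well contains none of the points }p^s_n\}.
\]

\subsection{First case: arbitrary wells}

\begin{theorem}\label{th1}
Assume $\mathbf A_{1-3}$. There are structural constants $r_0$ and $\gamma>0$ such that, for the ring of any fixed radius $r\ge r_0$, the following holds for some $\kappa>0$ with high probability. For every $i$ there is a particle $s$ whose personal best stays in $W_i$ from time $0$ to time $\Tow(\kappa\log S)$, and
\[
\max\big(|x^s_n-m_i|,\,|p^s_n-m_i|\big)\le e^{-\gamma n}\qquad\text{for all }\ \log S\le n\le\Tow(\kappa\log S).
\]
In particular $T_S\ge\Tow(\kappa\log S)$ with high probability.
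\end{theorem}

\noindent\textbf{Discussion of the Assumptions.}
Nothing is assumed about the evolution of $p^s_n$ and $g^s_n$, and the particles are not confined. For $d=1$ the inequality in $\mathbf A_1$ is the usual order-2 stability condition \cite{Poli,BMW}. Assumption $\mathbf A_1$ holds for the standard calibration $\omega=0.72984$, $c_1=c_2=1.496172$ whenever $\eta>0$ and $(d-1)\eta^2\le0.05$. Nondegenerate minima satisfy $\mathbf A_2$ with $q_i=1$, and $f$ may have any number of other local minima. Assumption $\mathbf A_3$ covers uniform positions in a box with the minimizers in its interior, and velocities which are zero or uniform in a centered box.

The next Corollary is immediate. Its region involves no unknown constant.

\begin{corollary}
Let $\Lambda_n$ be the union of the closed balls with centers $p^s_n$ and radius $e^{-n/\log n}$. Under the assumptions of Theorem \ref{th1},
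\[
\P\big(\{m_1,\dots,m_k\}\subset\Lambda_n\ \text{ for all }\log S\le n\le\Tow(\kappa\log S)\big)\underset{S\to\infty}{\longrightarrow}1 .
\]
\end{corollary}

\subsection{Second case: one flat well}

Niches need not last forever. The following assumption involves a structural constant $Q$, given in Section \ref{sec:second}.

\medskip
\noindent$\mathbf B$: $q_1\ge Q\max(q_2,\dots,q_k)$.

\begin{theorem}\label{th2}
Assume $\mathbf A_{1-3}$ and $\mathbf B$. With high probability,
\[
\max\big(|x^s_n-m_1|,\,|p^s_n-m_1|\big)\le e^{-\gamma n/2}\qquad\text{for all $s$ and all }n\ge n_S,
\]
where, for a constant $C$ independent of $S$,
\begin{itemize}
\item[(a)] $n_S=\Tow(C\log S)$ for the ring of fixed radius $r\ge r_0$;
\item[(b)] $n_S=S^C$ for the global topology.
\end{itemize}
\end{theorem}

\begin{corollary}
Under these assumptions, with high probability,
\[
\Tow(\kappa\log S)\le T_S\le\Tow(C\log S)\quad\text{on the ring},\qquad T_S\le S^C\quad\text{for the global topology}.
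\]
\end{corollary}

\subsection{A clique with arbitrary guides}

We now look inside one niche. Call \emph{height} a function $\rho=\sqrt\phi$, where $\phi\in C^2(\R^d)$, $\phi(0)=0$, $\nabla\phi(0)=0$ and $2I\le\nabla^2\phi\le2LI$. A \emph{guided clique} is a group of $N$ particles which obey (\ref{pso}), are adapted to a filtration $(\F_n)$ with the matrices of time $n$ independent of $\F_n$, and satisfy the two conditions below.

\medskip
\noindent$\mathbf C_1$: The personal bests are updated with a height $\rho$ as cost, and $\rho(p_0^s)\le\rho(x_0^s)$.

\smallskip
\noindent$\mathbf C_2$: The guides are any $\F_n$-measurable points such that $\rho(g^s_n)\le h_n:=\min_{s'}\rho(p^{s'}_n)$.
\medskip

Thus an adversary may give each particle its own guide, provided that it is at least as good as the record of the clique. Define the \emph{amplitude} and the \emph{size} of a particle by
\[
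a^s_n=|p^s_n-x^s_n|+|g^s_n-x^s_n|,\qquad Z^s_n=|x^s_n|^2+|v^s_n|^2+\rho(p^s_n)^2,
\]
and set $a^*_n=\max_sa^s_n$ and $\bar Z_n=N^{-1}\sum_sZ^s_n$.

\begin{theorem}\label{th3}
Assume $\mathbf A_1$. There are structural constants $N\ge2$, $C$ and $\gamma>0$ such that every guided clique of $N$ particles with $a_0^*>0$ satisfies
\[
\E\big(\bar Z_n\mid\F_0\big)\le C\Big(1+\frac{\bar Z_0}{(a^*_0)^2}\Big)\bar Z_0\,e^{-4\gamma n},\qquad n\ge0 .
\]
\end{theorem}

\begin{remark}
Let $f$ be $C^2$ and strongly convex with bounded Hessian. Any $N$ mutual neighbors then form a guided clique. Hence, under $\mathbf A_1$ and for independent initial positions with a density, all particles converge almost surely to the exact minimizer at a linear rate. This holds for the global topology and for rings of radius at least $N$, as soon as $S\ge N$.
\end{remark}

\begin{remark}
The idea of showing by a drift argument that a contracted swarm expands again on a slope is due to \cite{SW,Sch}. Potentials mixing the logarithms of the error and of the step size are also used for evolution strategies \cite{AAG}. The expansion mechanism used here is different. It is a relay between particles which have lagged behind, it works against any guides, and it needs no numerical input.
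\end{remark}

\section{Examples}\label{sec:ex}

We use the standard calibration, a start satisfying $\mathbf A_3$ and a radius $r\ge r_0$.

Himmelblau's function $(x^2+y-11)^2+(x+y^2-7)^2$ is the test case of \cite{BMW}. It is the squared norm of a map whose Jacobian $4xy-1$ does not vanish at its four zeros, so $\mathbf A_2$ holds with $q_i=1$. For any $0<\eta\le0.2$, Theorem \ref{th1} shows that the ring keeps the four minimizers for a tower of time, with high probability.

The polynomial $(x-1)^{2q}(x+1)^2$ satisfies $\mathbf A_2$ with $L=2$, $q_1=q$ and $q_2=1$. Here $d=1$, so the algorithm is classical PSO. For an integer $q\ge Q$ the fully connected swarm forgets the minimizer $-1$ in polynomial time. The ring forgets it too, after a tower of height of order $\log S$.

\section{Conclusion}\label{sec:concl}

The two regimes of \cite{BMW} support each other. Fast convergence inside a niche makes the personal bests hard to beat, and the particles which hold them on the border protect this convergence. In our setting this explains the stability reported in \cite{Li}, and shows that it can be a metastability.

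Several questions are not settled. The radius $r_0$ is not explicit, and the nearest-neighbor ring is not covered. For $d\ge2$ we need $\eta>0$, and $r_0$ depends on $\eta$. Without $\mathbf B$, for instance on Himmelblau's function, we do not know whether $T_S$ is finite. Finally, all statements are in exact arithmetic.

\section{Derivations of the results}\label{sec:proofs}

We begin with one particle, with arbitrary adapted guides, and drop its index. For the swarm, $\F_n$ is generated by the initial data and the matrices of times before $n$. We write $\P_n,\E_n$ for conditioning on $\F_n$. In these preliminaries $C$ denotes structural constants.

Let $F_n=v_{n+1}-\omega v_n$ be the force, so that $|F_n|\le Ca_n$. Put $w_t=(1-\omega^t)/(1-\omega)$, and let $\bar x_t=x_0+\omega w_tv_0$ be the path without forces. Then
\begin{equation}\label{free}
x_t=\bar x_t+\sum_{j<t}w_{t-j}F_j,\qquad x_t+\omega v_t=\bar x_{t+1}+\sum_{j<t}w_{t+1-j}F_j .
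\end{equation}
The \emph{resting point} $y_n=x_n+\omega v_n/(1-\omega)$ satisfies $y_{n+1}=y_n+F_n/(1-\omega)$. Differentiating $\sqrt\phi$ shows that a height satisfies, for $x\ne0$,
\begin{equation}\label{height}
|x|\le\rho(x)\le L|x|,\qquad \frac1L\le\Big\langle\nabla\rho(x),\frac x{|x|}\Big\rangle\le|\nabla\rho(x)|\le L,\qquad\|\nabla^2\rho(x)\|\le\frac{2L^2}{\rho(x)} .
\end{equation}
If $\rho$ is a height, so is $\rho(\lambda\,\cdot)/\lambda$ for $\lambda>0$. We may therefore rescale space freely.

\begin{lemma}\label{anti}
Let $z\in\R^d$ and $b\in\R$ be $\F_n$-measurable, $1\le w\le1/(1-\omega)$ and $u>0$. Then
\[
\P_n\big(|\rho(z+wF_n)-b|<ua_n\big)\le Cu,\qquad\P_n\big(|z+wF_n|<u(|z|+a_n)\big)\le Cu .
\]
\end{lemma}

\begin{proof}
We may assume $a_n>0$. For a vector $e\neq0$ and one of our matrices $R$, the coordinates of $Re$ are independent. Each has a summand which is uniform on an interval of length at least $\min(1,2\eta)|e|/\sqrt d$. So $z+wF_n$ has a density at most $Ca_n^{-d}$, supported in a ball of radius $Ca_n$. By (\ref{height}), each ray from the origin meets $\{|\rho-b|<ua_n\}$ in a length at most $2Lua_n$. In polar coordinates, the part of this set inside the ball thus has volume at most $Cua_n^d$. This gives the first bound. If $|z|/a_n$ exceeds a large constant, the second event is empty for $u\le1/4$. Otherwise apply the first bound with $b=0$.
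\end{proof}

\begin{lemma}\label{control}
There is a structural $\theta_0\in(0,1)$ with the following property. Let $\iota\in\{0,1\}$, $0<\beta<1$, and let $\xi$ be $\F_n$-measurable with $|\xi|\le\theta_0(|g_n-x_n|+\iota|p_n-x_n|)$. Then each of the events
\[
\{|F_n|\le\beta a_n\},\qquad\big\{|F_n-(g_n-x_n)-\iota\tfrac{c_1}2(p_n-x_n)-\xi|\le\beta a_n\big\}
\]
has $\P_n$-probability at least $\beta^{2d^2}/C$.
\end{lemma}

\begin{proof}
Each matrix is uniform in a box of $\R^{d^2}$. This box contains $0$, and has $I/2$ and $I/c_2$ in its interior. The force $0$ is produced by $R_1=R_2=0$. For the second force start from $R_1=\iota I/2$, $R_2=I/c_2$. Let $e$ be the longer of $\iota(p_n-x_n)$ and $g_n-x_n$. If $e\ne0$, add $\xi e^t/(c_j|e|^2)$ to the corresponding matrix $R_j$, which stays in the box if $\theta_0$ is small. It is then enough that both matrices fall within $\beta/C$ of these values.
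\end{proof}

We shall use two simple consequences repeatedly.

\smallskip
\emph{Braking.} Suppose that $|x_n|,|v_n|,|p_n|$ and the norms of all guides from time $n$ on are at most $\ell$. After $t$ more steps, position, velocity and personal best are at most $C^t\ell$. Let $\beta>0$. By (\ref{free}) and the first event of Lemma \ref{control}, the particle reaches a state with $|x-y_n|+|v|\le\beta\ell$ in a bounded number of steps, with probability bounded below. Both bounds depend only on $\beta$ and on structural constants.

\smallskip
\emph{Repeated trials.} Consider $J$ successive blocks of time. Suppose that each has conditional probability of success at least $\delta$, outside an event of probability at most $\pi$ known at its start. The probability $u_j$ of no success in the first $j$ blocks satisfies $u_{j+1}\le u_j-\delta(u_j-\pi)$. Hence $u_J\le(1-\delta)^J+\pi$.

\begin{lemma}\label{follow}
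Let $b$ be $\F_0$-measurable.
\begin{itemize}
\item[(i)] If $|p_n|,|g_n|\le b$ for all $n$, then $\E_0(|x_n|^2+|v_n|^2)\le Ce^{-n/C}(|x_0|^2+|v_0|^2)+Cb^2$.
\item[(ii)] Assume $\mathbf C_1$ and $\rho(g_n)\le\min(b,\rho(p_n))$ for all $n$. Then $Z_{n+1}\le CZ_n$, $\E_0Z_n\le CZ_0$ and, for a structural integer $T_1$,
\[
\E_0Z_{T_1}\le e^{-4}Z_0+Cb^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $Y_n=(x_n,x_n-v_n)$ and $\Phi(x,x')=((1+\omega-c)x-\omega x',x)$. Then $Y_{n+1}=\Phi Y_n+(\xi_n+\xi_n',0)$, where $\E_n\xi_n=0$, $\E_n|\xi_n|^2=\sigma^2|x_n|^2$ and $|\xi'_n|\le Cb$. By $\mathbf A_1$ we have $0<c<2(1+\omega)$, so $\Phi$ has spectral radius less than one. Set $V_0(Y)=\sum_{j\ge0}|(\Phi^jY)_1|^2$. The variance formula for an autoregression of order two gives $V_0(\xi,0)=\Sigma|\xi|^2$, with
\[
\Sigma=\frac{1+\omega}{(1-\omega)\,c\,(2+2\omega-c)} .
\]
Assumption $\mathbf A_1$ says that $\delta=(1-\sigma^2\Sigma)/2$ is positive. The positive definite form $V(x,x')=V_0(x,x')+\delta|x'|^2$ satisfies $\E_nV(\Phi Y_n+(\xi_n,0))=V(Y_n)-\delta|Y_n|^2$. By Minkowski's inequality, $(\E_0V(Y_{n+1}))^{1/2}\le(1-1/C)(\E_0V(Y_n))^{1/2}+Cb$, and (i) follows.

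(ii) Since $|g_n|,|p_n|\le\rho(p_n)\le\rho(p_0)$, the first two bounds follow from (\ref{pso}) and (i). Rescale so that $Z_0=1$, and fix $\beta,B>0$. From a state with $Z\le B$, brake and then use the second event of Lemma \ref{control} with $\iota=0$, $\xi=0$. With probability bounded below, the particle lands within $\beta/L$ of its guide, and $\rho(p)\le b+\beta$ from then on. Now $\P_0(Z_n>B)\le C/B$ and $\rho(p_n)\le1$. By repeated trials, for every $\delta'>0$ there is an $n$, depending only on $\delta'$ and on structural constants, with $\E_0\rho(p_n)^2\le2b^2+\delta'$. Applying (i) from time $n$, with the bound $\rho(p_n)$, gives $\E_0Z_{n+j}\le Ce^{-j/C}+C(2b^2+\delta')$. Take $\delta'$ small and $j$ large.
\end{proof}

Theorem \ref{th3} is proved in Section \ref{sec:third} and in the Appendix from these three Lemmas alone. We use it in the next two subsections, with $\gamma$ decreased so that $\gamma T_1\le1$, and we set $r_0=N$. In these two subsections $C$ may also depend on $f$, $r$ and the initial laws, but not on $S$, $\eps$ or time.

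\subsection{First case: arbitrary wells}\label{sec:first}

Multiply $f^{1/q_i}$ by a constant so that the spectrum of its Hessian at $m_i$ lies in $(2,2L)$. Glue it to its quadratic Taylor polynomial with a smooth cutoff at a small scale. The Hessian of the result is uniformly close to the Hessian at $m_i$. We get heights $\rho_i$, constants $\lambda_i>0$ and a radius $\varrho\le1$ such that
\[
f(x)=\lambda_i\,\rho_i(x-m_i)^{2q_i}\ \text{ on }B(m_i,\varrho),\qquad|m_i-m_j|\ge10\varrho\ \text{ for }i\ne j .
\]
Choose $0<f_0\le\min_i\lambda_i\varrho^{2q_i}$ such that $\{f<f_0\}$ is contained in the union of these balls. Then $W_i=\{f<f_0\}\cap B(m_i,\varrho)$ is a sublevel set of $\rho_i(\cdot-m_i)$. A personal best can leave a well only for another well.

Fix $i$, translate so that $m_i=0$, and write $\rho=\rho_i$. Let $\eps$ be small. A particle with $|v_0|\le\eps$ has the \emph{first type} if $\rho(x_0)\le\eps$, and the \emph{second type} if $2\eps\le\rho(x_0)\le3\eps$. Each type has probability at least $\eps^{2d}/C$. An arc is \emph{prepared} if the two types alternate along it.

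Let $J$ be a set of $N$ mutual neighbors, each of one of the two types, both types being present. Let $\zeta_J$ be the first time when the personal best or the guide of a member of $J$ is outside $W_i$. Before $\zeta_J$ these particles satisfy $\mathbf C_{1-2}$. Continue them from time $\zeta_J$ with the cost $\rho$ and the guides $0$. This defines a guided clique, whose positions are the true ones up to time $\zeta_J$ included. It has $\bar Z_0\le19\eps^2$ and $a_0^*\ge\eps/L$. Theorem \ref{th3} gives, for $s\in J$,
\begin{equation}\label{star}
\E_0\big(Z^s_n\one_{n<\zeta_J}\big)+\E_0\big(|x^s_n|^2\one_{n\le\zeta_J}\big)\le C\eps^2e^{-4\gamma n}.
\end{equation}

The next Lemma says that a particle attached to one well rarely lands near another minimizer.

\begin{lemma}\label{jump}
Let $j\ne i$, let $u>0$ be $\F_n$-measurable, and let $z$ stand for either $p$ or $g$. Then
\[
\P_n\big(z_n\in W_i,\ z_{n+1}\in W_i,\ |x_{n+2}-m_j|\le u\big)\le C\sqrt u .
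\]
\end{lemma}

\begin{proof}
We may assume $u$ small. By Lemma \ref{anti} at time $n+1$, the part of the event where $a_{n+1}\ge\sqrt u$ has probability at most $C\sqrt u$. On the other part, $|x_{n+1}-m_i|\le2\varrho$ and $|x_{n+1}+\omega v_{n+1}-m_j|\le C\sqrt u\le\varrho$. Hence $|v_{n+1}|\ge7\varrho$ and $a_n\ge|x_n-z_n|\ge4\varrho$. Since $x_{n+1}+\omega v_{n+1}=x_n+(1+\omega)(\omega v_n+F_n)$, Lemma \ref{anti} at time $n$ concludes.
\end{proof}

On the ring, given the initial data, $x^s_n$ and $p^s_n$ depend only on the matrices of the particles within distance $r(n-1)$ of $s$. The following Lemma exploits this.

\begin{lemma}\label{local}
Let $I$ be a set of particles. For $s\in I$ and $n\ge1$, let $A_{s,n}$ be an event determined by the initial data and the matrices of the particles within distance $2rn$ of $s$. Assume $\P_0(A_{s,n})\le\delta e^{-\gamma n}$, with $\delta$ small enough in terms of $r$ and $\gamma$. Then:
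\begin{itemize}
\item[(i)] any finite subfamily of these events is avoided with $\P_0$-probability at least $e^{-C\delta|I|}$;
\item[(ii)] $\P_0\big(\bigcap_{s\in I}\bigcup_nA_{s,n}\big)\le e^{-\gamma|I|/(52r)}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We use the Lov\'asz local lemma \cite[Lemma 5.1.1]{AS}. Suppose that each event $A$ of a finite family is independent of the collection of its non-neighbors, and that $\P(A)\le\pi_A\prod_{B\sim A}(1-\pi_B)$ for some weights in $[0,1)$. Then all events are avoided with probability at least $\prod_A(1-\pi_A)$. Here $(s,n)\sim(s',n')$ when $s$ and $s'$ are within distance $2r(n+n')$, and we take $\pi_{s,n}=\delta e^{-\gamma n/2}$. The neighbors of $(s,n)$ have total weight at most $C\delta n$. The product over them is thus at least $e^{-2C\delta n}\ge e^{-\gamma n/2}$, as required. The sum of all weights is at most $C\delta|I|$.

(ii) On this event pick for each $s$ an $n$ such that $A_{s,n}$ occurs, and consider the arc of center $s$ and radius $2rn$. Select disjoint arcs greedily, by decreasing radius. Their triples cover $I$, so the selected values of $n$ have sum at least $|I|/(13r)$. Events attached to disjoint arcs are independent. Summing over all possible selections bounds the probability by
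\[
e^{-\gamma|I|/(26r)}\prod_{s,n}\big(1+\delta e^{-\gamma n/2}\big)\le e^{-\gamma|I|/(26r)+C\delta|I|}.\qedhere
\]
\end{proof}

\noindent\textbf{Proof of Theorem \ref{th1}.}
It is enough to treat one well. Let $\zeta_s$ be the first time when $p^s_n\notin W_i$, and let $\hat\zeta_s$ be the minimum of $\zeta_{s'}$ over $|s'-s|\le2r$. With $J(s)=\{s,\dots,s+N-1\}$ we have $\zeta_{J(s)}\ge\hat\zeta_s$. Put $\alpha=\min_jq_j/(2\max_jq_j)$. Let $t$ be a large integer and $I_j=\{s:|s|\le2rj\}$. In the first two steps we assume that the arc $I_{2t}$ is prepared.

\smallskip
\textbf{First step:} \textit{the arc has a fair chance of surviving until time $t$.}

For $1\le n\le t$ and $s\in I_{2t-n}$, let $A_{s,n}=\{\zeta_s=\hat\zeta_s=n\}$. On this event $n\le\zeta_{J(s)}$ and $|x^s_n|\ge\varrho$. So $\P_0(A_{s,n})\le C\eps^2e^{-4\gamma n}$ by (\ref{star}). Let $\mathcal E$ be the event that none of the $A_{s,n}$ occurs. It involves only the matrices of $I_{2t}$. By Lemma \ref{local}(i) we can fix $\eps$, independently of $t$, so that
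\[
\P_0(\mathcal E)\ge e^{-\alpha\gamma t/4}.
\]
On $\mathcal E$, induction on $n$ gives $\zeta_s>n$ for $s\in I_{2t-n}$. In particular $\zeta_s>t$ for $s\in I_t$.

\smallskip
\textbf{Second step:} \textit{each further layer costs one exponential.}

Let $t_0=t$ and $t_{j+1}=\lfloor e^{\alpha\gamma t_j}\rfloor$. If $p\in W_i$, a point of $W_l$ which is better than $p$ lies within $C\rho(p)^{2\alpha}$ of $m_l$. Lemma \ref{jump} therefore gives $\P_n(\zeta_s=n+2)\le C\rho(p^s_n)^\alpha$ on $\{\zeta_s>n\}$. Sum this over $t_j-1\le n\le t_{j+1}-2$. Since $\rho(p_n^s)$ does not increase before $\zeta_s$, Jensen's inequality and (\ref{star}) give, for $s\in I_t$,
\[
\P_0\big(\hat\zeta_s>t_j,\ \zeta_s\le t_{j+1}\big)\le Ct_{j+1}\,\E_0\big(\rho(p^s_{t_j-1})^\alpha\one_{t_j-1<\hat\zeta_s}\big)\le Ct_{j+1}e^{-2\alpha\gamma t_j}\le Ce^{-\alpha\gamma t_j}.
\]
Let $\mathcal E'$ be the union of these events over $s\in I_t$ and $j\ge0$, together with the event that $Z^0_n>e^{-2\gamma n}$ for some $t\le n<\hat\zeta_0$. Using (\ref{star}) again, $\P_0(\mathcal E')\le Cte^{-\alpha\gamma t}$.

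On $\mathcal E\setminus\mathcal E'$, induction on $j$ gives $\zeta_s>t_j$ for $s\in I_{t-j}$. Hence $\hat\zeta_0>t_{t-1}$, and $Z^0_n\le e^{-2\gamma n}$ for $t\le n\le t_{t-1}$. For large $t$ the numbers $u_j=\alpha\gamma t_j/2$ satisfy $u_0\ge1$ and $u_{j+1}\ge e^{u_j}$. So $t_{t-1}\ge\Tow(t-1)$.

\smallskip
\textbf{Third step:} \textit{some arc succeeds.}

The ring contains $\lfloor S/(9rt)\rfloor$ disjoint translates of $I_{2t}$. They are prepared independently, each with probability at least $e^{-Ct}$. Take $t=\lfloor2\kappa\log S\rfloor$ with $\kappa\le1/2$ small. With high probability at least $\lceil e^{\alpha\gamma t/2}\rceil$ of them are prepared, and we keep exactly that many. Given the initial data their events $\mathcal E$ are independent. So one of these occurs with probability at least $1-\exp(-e^{\alpha\gamma t/4})$. The probability that one of their events $\mathcal E'$ occurs is at most $Cte^{-\alpha\gamma t/2}$. The center of a successful arc is the required particle. \qed

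\subsection{Second case: one flat well}\label{sec:second}

We prove Theorem \ref{th2}, with the previous notations for $i=1$.

\smallskip
\textbf{First step:} \textit{a speed limit in the other wells.}

Fix $n$ and a point $m$. By (\ref{free}), $x_n-m$ is obtained from $z_0=\bar x_n-m$ through the steps $z_{j+1}=z_j+w_{n-j}F_j$. Lemma \ref{anti} gives $\E_j|z_{j+1}|^{-1/2}\le e^\Theta|z_j|^{-1/2}$ for a structural $\Theta\ge1$. Moreover $\E|z_0|^{-1/2}\le C$ by $\mathbf A_3$. With $\Gamma(x)=\min(1,|x-m_2|,\dots,|x-m_k|)$, Markov's inequality yields
\begin{equation}\label{speed}
\P\Big(\min_{j\le n}\Gamma(x^s_j)\le u\Big)\le Ce^{\Theta n}\sqrt u .
\end{equation}
The same bound holds under $\P_0$ for a particle of either type, since its path $\bar x$ stays near $m_1$. We now define
\[
Q=\max\big(40d^2,\ 8(\Theta+1)/\gamma\big).
\]
By $\mathbf B$ we have $f\ge\Gamma^{2q_1/Q}/C$ outside $W_1$. So, for a small constant $\kappa_0>0$, the quantity $\chi^s_n=\kappa_0\min_{j\le n}\Gamma(x^s_j)^{1/Q}$ has the following property:
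\begin{equation}\label{beat}
\text{if }\rho(z)<\chi^s_n,\text{ then }z\in W_1\text{ and }f(z)<f(x^s_j)\text{ for all }j\le n\text{ such that }x^s_j\notin W_1 .
\end{equation}
From (\ref{speed}) we get
\begin{equation}\label{chi}
\P\big(\chi^s_n\le ue^{-\gamma n/4}\big)\le Cu^{Q/2}e^{-n}.
\end{equation}
Set $t_0=\lceil Q\log S\rceil$. The event $\mathcal G$ that $\chi^s_n>e^{-\gamma n/4}$ for all $s$ and all $n\ge t_0$ has high probability.

\smallskip
\textbf{Second step:} \textit{one exponential is enough to convert one particle.}

Fix a particle, $t\ge t_0$ and $\gamma'\in[\gamma/2,\gamma]$. Put $t'=4\lceil e^{\Theta t}\rceil$ and $\gamma''=\gamma'-1/\sqrt{t'}$. We claim that for large $S$, on $\mathcal G$ and outside an event of probability at most $C(t')^{-10/Q}$,
\begin{equation}\label{conv}
\rho(g_n)\le e^{-\gamma'n}\ \text{ for all }n\ge t\quad\Longrightarrow\quad Z_n\le e^{-2\gamma''n}\ \text{ for all }n\ge t' .
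\end{equation}
Replace the guide of this particle by $0$ from the first time when the left-hand bound fails. This changes nothing on the event of interest, so we may assume that this bound always holds.

Set $\beta=(t')^{-5/Q}$. Use (\ref{speed}) up to time $t+1$, and Lemma \ref{jump} with $z=g$ afterwards, both with $u=(t')^{-4}$. They show that $\chi_{t'}>\beta$ except with probability $C/t'$.

We next show that the particle visits $\{\rho\le\beta\}$ by time $t'/2$. For $n\ge t'/4$ we have $|g_n|\le\beta^2$. Let $\ell=\sqrt{Z_n}$. If $\ell\le\beta$, then $\rho(p_n)\le\beta$ and the visit has occurred. Suppose $\beta<\ell\le1/\beta$. From
\[
|x_n|\le a_n+\beta^2,\qquad|p_n|\le|x_n|+a_n,\qquad|v_n|\le C(|y_n|+|x_n|)
\]
we get $|y_n|+a_n\ge\ell/C$. By Lemma \ref{anti}, $|y_{n+1}|\ge\ell/C$ with conditional probability at least $1/2$. Braking then leads to a state where $|g|+|v|\le\theta_0|g-x|$ and $a\le C/\beta$. Apply Lemma \ref{control} with $\iota=0$ and $\xi=-g-\omega v$. The next position is within $\beta/L$ of $0$ with probability at least $\beta^{4d^2}/C\ge1/(C\sqrt{t'})$. The whole trial takes a bounded number of steps. Personal bests and guides stay in a fixed compact set, so $\E Z_n\le C$ by Lemma \ref{follow}(i), and $\P(\ell>1/\beta)\le C\beta^2$. By repeated trials, the visit occurs except with probability $e^{-\sqrt{t'}/C}+C\beta^2$.

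Let $\zeta$ be the first time $n\ge t'/2$ with $p_n\notin W_1$. Outside the two exceptional events above, (\ref{beat}) shows that $\zeta>t'$. Between $t'/2$ and $\zeta$ the hypotheses of Lemma \ref{follow}(ii) hold, and we continue the particle after $\zeta$ as in the proof of (\ref{star}). Iterate this Lemma, with $b=e^{-\gamma'n}$ at time $n$. Since $\gamma T_1\le1$,
\[
\E\big(Z_n\one_{n<\zeta}\big)\le Ce^{-4(n-t'/2)/T_1}+Ce^{-2\gamma'n}\le Ce^{-2\gamma'n},\qquad n\ge t'.
\]
So $Z_n\le e^{-2\gamma''n}$ for all $t'\le n<\zeta$, except with probability $C\sqrt{t'}e^{-2\sqrt{t'}}$. If $\zeta$ were finite, we would have $\rho(p_{\zeta-1})\le e^{-\gamma\zeta/4}<\chi_\zeta$ on $\mathcal G$, which contradicts (\ref{beat}). This proves the claim.

\smallskip
\textbf{Third step:} \textit{seeds.}

Call $s$ a \emph{seed} if $Z^s_n\le e^{-2\gamma n}$ for all $n\ge t_0$. Let $J$ be as in (\ref{star}). The $\P_0$-probability that $\zeta_J=\infty$ while some member of $J$ is not a seed is at most $Ce^{-2\gamma t_0}=o(1/S)$.

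If $\zeta_J=n\ge1$, then (\ref{beat}) shows that $\rho(p^s_{n-1})\ge\chi^{s'}_n$ for some $s\in J$ and $s'\in\mathcal V(s)$. Hence
\begin{equation}\label{alt}
\rho(p^s_{n-1})\ge\sqrt\eps\,e^{-\gamma n/4}\qquad\text{or}\qquad\chi^{s'}_n\le\sqrt\eps\,e^{-\gamma n/4}.
\end{equation}
By (\ref{star}), the first alternative occurs together with $\zeta_J=n$ with probability at most $C\eps e^{-3\gamma n}$. By (\ref{chi}), the second has probability at most $C\eps^{Q/4}e^{-n}$ for each $s'$.

For the global topology take $\eps=S^{-1/(4d)}$. With high probability a suitable $J$ can be chosen from the initial data. The case $\zeta_J=0$ also requires the second alternative in (\ref{alt}), with $n=0$. So $\zeta_J$ is finite with probability at most $C\eps+CS\eps^{Q/4}$, which tends to $0$. A seed exists with high probability.

On the ring, call $s$ a \emph{candidate} if the arc of center $s$ and radius $2r$ is prepared. Then $\zeta_{J(s)}\ge1$, and the bounds above hold under $\P_0$. They give $\P_0(\zeta_{J(s)}=n)\le C\eps e^{-\gamma n}$. Fix $\eps$ so small that Lemma \ref{local} applies to these events. Disjoint arcs of this length are prepared independently, with a fixed positive probability. By Chernoff's bound, for a large constant $C_0$, with high probability every arc of length $\lceil C_0\log S\rceil$ contains at least $104r\gamma^{-1}\log S$ candidates. By Lemma \ref{local}(ii), all candidates of such an arc have $\zeta_{J(s)}<\infty$ with probability at most $S^{-2}$. So with high probability every particle is within distance $\lceil C_0\log S\rceil$ of a seed.

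\smallskip
\textbf{Fourth step:} \textit{propagation.}

Let $t_{j+1}=4\lceil e^{\Theta t_j}\rceil$ and $\gamma_j=\gamma-\sum_{1\le l\le j}t_l^{-1/2}$. For large $S$ all $\gamma_j$ exceed $\gamma/2$. Since $S\sum_{j\ge1}t_j^{-10/Q}\to0$, with high probability (\ref{conv}) holds for all particles and all pairs $(t,\gamma')=(t_j,\gamma_j)$.

Suppose that $Z^s_n\le e^{-2\gamma_jn}$ for all $n\ge t_j$. On $\mathcal G$, property (\ref{beat}) shows that the guide of every neighbor of $s$ lies in $W_1$ at these times, hence has height at most $e^{-\gamma_jn}$. By induction, a particle within $j$ links of a seed satisfies $Z_n\le e^{-2\gamma_jn}\le e^{-\gamma n}$ for all $n\ge t_j$.

For the global topology $j=1$ suffices, and $t_1\le S^{\Theta Q+1}$ for large $S$. For the ring take $j=\lceil C_0\log S\rceil$. The numbers $u_j=2\Theta t_j$ satisfy $u_0\le\Tow(\log S)$ and $u_{j+1}\le e^{u_j}$. So $t_j\le\Tow(j+\log S)$. \qed

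\subsection{A clique with arbitrary guides}\label{sec:third}

Constants are structural again. Given a small $\theta$ and a large $M$, we say that the clique is, at time $n$,
\begin{itemize}
\item \emph{slow} if $|v^s_n|+a^s_n\le\theta h_n$ for all $s$;
\item \emph{spread} if $\bar Z_n>Mh_n^2$;
\item \emph{active} otherwise.
\end{itemize}
We use the potential
\[
\Psi_n=K_3\log h_n+\log\bar Z_n-\nu\log a^*_n-K_2\one_{\{\text{active at time }n\}},
\]
which equals $-\infty$ once $h_n=0$. We add to the filtration independent uniform variables, one for each particle and each step.

\begin{lemma}\label{drift}
There are positive structural constants $N,\theta,M,K_2,K_3,T^*$ and $\nu,u\in(0,1)$ with the following property. For every guided clique of $N$ particles with $a^*_0>0$ and $h_0>0$, all $a_n^*$ are almost surely positive, and there is a stopping time $\tau\le T^*$ such that $\E_0e^{u(\Psi_\tau-\Psi_0)}\le e^{-u/2}$.
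\end{lemma}

This Lemma is proved in the Appendix.

\medskip
\noindent\textbf{Proof of Theorem \ref{th3}.}
Rescale so that $\bar Z_0=1$. Then $h_n\le1$ and $e^{u\Psi_0}\le B:=1+(a^*_0)^{-2}$. Since $a^*_n\le C\bar Z_n^{1/2}$ and $\bar Z_n\ge h_n^2$, we have $\Psi_n\ge(K_3+2-\nu)\log h_n-C$. By Jensen's inequality we may decrease $u$ so that $u(K_3+2)\le2$. Then $h_n^2\le Ce^{u\Psi_n}$.

A guided clique restarted at a bounded stopping time is again a guided clique. Iterating Lemma \ref{drift} gives stopping times $\tau_j\le jT^*$ with $\E_0h_{\tau_j}^2\le CBe^{-uj/2}$. As $h_n$ does not increase, $\E_0h_n^2\le CBe^{-un/(2T^*)}$. Finally Lemma \ref{follow}(ii) gives $\E_0\bar Z_{n+T_1}\le e^{-4}\E_0\bar Z_n+C\E_0h_n^2$, and the Theorem follows. \qed

\appendix
\section{Proof of Lemma \ref{drift}}

The constants $C$ do not depend on $N$ until $N$ is fixed, at the end of Part 2. By $\mathbf C_2$ and (\ref{height}),
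\begin{equation}\label{gap}
0\le\rho(x^s_n)-h_n\le La^s_n .
\end{equation}
So the heights of two particles differ by at most $La^*_n$. Apply Lemma \ref{anti} to a particle of largest amplitude at time $n$, conditionally on the next position of another particle. This gives $\P_n(a^*_{n+1}<\delta a^*_n)\le C\delta$ for all $\delta>0$. Hence $a_n^*>0$ almost surely, and $D_t=\sum_{j<t}\log^+(a^*_j/a^*_{j+1})$ satisfies
\[
\E_0D_t^2\le Ct^2,\qquad\E_0e^{D_t/2}\le C^t .
\]
In each regime we shall find $\tau\le T^*$ and a variable $X$ such that
\[
\Psi_\tau-\Psi_0\le X,\qquad\E_0X\le-1,\qquad|X|\le C^*(1+D_{T^*}),
\]
with $T^*$ and $C^*$ structural. This is enough, because $\E_0e^{uX}\le1-u+u^2\E_0(X^2e^{u|X|})\le e^{-u/2}$ for small $u$.

\smallskip
\textit{Choice of $\theta$.} Let $\theta_1=\theta_0/(2L)$. We say that a particle \emph{leaps} at time $t$ if
\begin{equation}\label{leap}
\rho(x_{t+1})\le\rho(x_t+\omega v_t)-\big(\rho(x_t)-h_t\big)-\theta_1a_t .
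\end{equation}
If $\theta$ is small, a particle of a slow clique leaps with conditional probability at least $1/C$. To see this, let $e=\nabla\rho(x_t)$, so that $1/L\le|e|\le L$. The points $p_t$, $g_t$, $x_t+\omega v_t$ and $x_{t+1}$ lie in a ball of center $x_t$ and radius $C\theta\rho(x_t)$. On this ball $|\nabla\rho-e|\le C\theta$, by (\ref{height}). Therefore
\begin{gather*}
\langle e,g_t-x_t\rangle\le h_t-\rho(x_t)+C\theta a_t,\qquad\langle e,p_t-x_t\rangle\le C\theta a_t,\\
\rho(x_{t+1})-\rho(x_t+\omega v_t)\le\langle e,F_t\rangle+C\theta a_t .
\end{gather*}
For small $\theta$, (\ref{leap}) thus holds on the second event of Lemma \ref{control} with $\iota=1$, $\xi=-\theta_0a_te/|e|$ and $\beta=\theta_0/(4L^2)$. We also take $\theta$ so small that a clique which is slow at time $t$ has $\bar Z_t\le9h_t^2$ and $h_{t+1}\ge h_t/2$.

\smallskip
\textit{Choice of $M$ and $\nu$.} By Lemma \ref{follow}(ii) we can fix $M$ with two properties. A clique which is slow at time $t$ is spread neither at time $t$ nor at time $t+1$. A clique which is spread at time $0$ has $\E_0\bar Z_{T_1}\le2e^{-4}\bar Z_0$. We then fix $\nu\in(0,1)$ such that $\nu\E_0D_{T_1}\le1$ always holds.

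\medskip
\textbf{Part 1: the clique is spread.}

Take $\tau=T_1$ and $X=\log(e^{-4}+\bar Z_{T_1}/\bar Z_0)+\nu D_{T_1}$. By Jensen's inequality $\E_0X\le\log3-4+1\le-1$. This holds whatever $K_2$ and $K_3$.

\medskip
\textbf{Part 2: the clique is slow.}

Rescale so that $a^*_0=1$. Put $K_0=\log M+2$. Constants $K\ge K_0$ and $T$ will be chosen below, and $K_2$ is then fixed so that $\Delta=(D_T+K-K_2)^+$ has $\E_0\Delta\le1$. For $K'\in\{K_0,K\}$, let $\tau(K')$ be the first time when $a^*_t\ge e^{K'/\nu}$ or the clique is not slow. In the latter case it is active. For $\tau\le\tau(K')\wedge T$ we have $\bar Z_\tau\le Mh_\tau^2\le M\bar Z_0$. Hence
\begin{equation}\label{cost}
\Psi_\tau-\Psi_0\le\log M+D_\tau,\qquad\text{and}\qquad\Psi_\tau-\Psi_0\le\log M-K'+\Delta\ \text{ if }\tau=\tau(K').
\end{equation}

\textit{First step: the paths without forces separate.} The heights $H^s_t=\rho(\bar x^s_t)$ are known at time $0$. By (\ref{free}) and (\ref{gap}), $|H^s_t-H^{s'}_t|\le C_1(t+1)\max_{j\le t}a^*_j$. Set $K_1=C_1e^{K_0/\nu}$. If $|H^s_t-H^{s'}_t|>K_1(t+1)$ for some $s,s'$ and some $t\le T$, then surely $\tau(K_0)\le T$. We conclude with $\tau=\tau(K_0)$ and $X=\Delta-2$. So assume from now on that
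\begin{equation}\label{close}
|H^s_t-H^{s'}_t|\le K_1(t+1)\qquad\text{for all }s,s'\text{ and all }t\le T .
\end{equation}

\textit{Second step: a scout and many teams.} Set $\mu=\theta_1/(2L)$, $\lambda=\mu\theta_1/4$ and $\beta=\mu\lambda/12$. Fix an integer $T_0\ge1$ such that $(1+\mu)^{T_0-1}\theta_1/2>K_1(T_0+1)$. It does not depend on $K$. Given $K$, fix an integer $n$ with $(1+\mu)^n\lambda/2-2\beta\ge Le^{K/\nu}$, and let $T=T_0+n$.

The \emph{scout} is a particle $s_0$ with $a^{s_0}_0=1$. By (\ref{close}) and the pigeonhole principle, a proportion of the other particles depending only on $K$ have their sequences $(H^s_t)_{t\le T}$ uniformly within $\beta$ of the sequence $(H_t)_{t\le T}$ of one of them. We form with these particles as many disjoint \emph{teams} of $n+1$ members as possible. The number of teams tends to infinity with $N$. Put
\[
G^s_t=H^s_t-H_t,\qquad b_t=H_t-h_t .
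\]
Thus $b_t$ is the lead of the record over the paths that the teams would follow without forces.

A particle \emph{coasts} at time $t$ if $|F_t|\le(1-\omega)\beta2^{-t-1}/L$. Suppose that $s$ has coasted at all times before $t$. By (\ref{free}), $\rho(x^s_t)$ is within $\beta$ of $H^s_t$, and $\rho(x^s_t+\omega v^s_t)$ is within $\beta$ of $H^s_{t+1}$. Then (\ref{gap}) and (\ref{leap}) give
\begin{gather}
-\beta\le b_t+G^s_t\le La^s_t+\beta,\label{c1}\\
b_{t+1}\ge b_t+\theta_1a^s_t-(G^s_{t+1}-G^s_t)-2\beta\qquad\text{if $s$ leaps at time }t.\label{c2}
\end{gather}
Before $\tau(K)$ we give the following instructions.
\begin{itemize}
\item At times $t<T_0$, the scout must leap if $\theta_1a^{s_0}_t\ge G^{s_0}_{t+1}-G^{s_0}_t+\lambda$, and must coast otherwise. It is free after its first instruction to leap.
\item At times $t<T$, each team acts as follows. If $b_t\ge\lambda/2$ and at least two members have not yet been told to leap, the first of them must leap. The other members not yet told to leap must coast.
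\end{itemize}
When the scout must coast, its amplitude is bounded in terms of $K_1$ and $T_0$, by (\ref{close}). So each of its instructions has conditional probability at least some $\delta_0>0$, which depends neither on $K$ nor on $N$. All amplitudes are below $e^{K/\nu}$ before $\tau(K)$. So each instruction to a team member has conditional probability at least some $\delta_1>0$, which depends on $K$ but not on $N$.

We thin these events with the auxiliary uniform variables, so that their conditional probabilities are exactly $\delta_0$ and $\delta_1$. When no instruction is given, we thin the sure event. Different particles use different matrices, so all the thinned events are independent under $\P_0$. Let $\mathcal A$ be the event that the $T_0$ thinned events of the scout occur. Let $\mathcal B$ be the event that, for at least one team, all thinned events before time $T$ occur. Then $\mathcal A$ and $\mathcal B$ are independent, $\P_0(\mathcal A)=\delta_0^{T_0}$, and $\P_0(\mathcal B)\to1$ uniformly as $N\to\infty$.

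\smallskip
\textit{Third step: $\tau(K)\le T$ on $\mathcal A\cap\mathcal B$.} Suppose on the contrary that $\tau(K)>T$, and consider a team which obeys. Its last member always coasts, so $b_t\ge-2\beta$ for $t\le T$ by (\ref{c1}).

We first show that $b_t\ge\lambda/2$ for some $t\le T_0$. Suppose not. A leap of the scout at time $t$ would give $b_{t+1}\ge\lambda-4\beta\ge\lambda/2$, by (\ref{c2}). So the scout coasts at all times $t<T_0$. Dropping its index, this means
\[
G_{t+1}>G_t+\theta_1a_t-\lambda,\qquad t<T_0 .
\]
We have $G_0=\rho(x_0)-H_0\ge-b_0>-\lambda/2$ and $a_0=1$, hence $G_1\ge\theta_1/2$. By (\ref{c1}), $La_t\ge G_t-3\beta$. As long as $G_t\ge\theta_1/2$, it follows that
\[
G_{t+1}\ge(1+2\mu)G_t-2\lambda\ge(1+\mu)G_t .
\]
Thus $G_{T_0}\ge(1+\mu)^{T_0-1}\theta_1/2$, which contradicts (\ref{close}).

Once $b_t\ge\lambda/2$, a member of the team leaps. It has $|G^s|\le\beta$, so (\ref{c1}) and (\ref{c2}) give
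\[
b_{t+1}\ge b_t+2\mu(b_t-2\beta)-4\beta\ge(1+2\mu)b_t-6\beta\ge(1+\mu)b_t .
\]
The next member then leaps, and so on. After $n$ leaps, at a time $t\le T$, the last member has $La^s_t\ge(1+\mu)^n\lambda/2-2\beta\ge Le^{K/\nu}$. This contradicts $\tau(K)>T$.

\smallskip
\textit{Fourth step: the balance.} Let $\tau=\tau(K)\wedge T$ on $\mathcal A$, and $\tau=\tau(K)\wedge T_0$ otherwise. This is a stopping time because $\mathcal A\in\F_{T_0}$. By (\ref{cost}) we may take
\[
X=\log M+D_{T_0}+D_T\one_{\mathcal B^c}-K\one_{\mathcal A\cap\mathcal B}+\Delta ,
\]
and the Cauchy--Schwarz inequality gives
\[
\E_0X\le\log M+CT_0+CT\sqrt{\P_0(\mathcal B^c)}-K\delta_0^{T_0}\P_0(\mathcal B)+1 .
\]
Choose $K\ge K_0$ such that $K\delta_0^{T_0}/2\ge\log M+CT_0+3$. This fixes $n$, $T$ and $K_2$. Then choose $N$ such that $\P_0(\mathcal B)\ge1/2$ and $CT\sqrt{\P_0(\mathcal B^c)}\le1$. We obtain $\E_0X\le-1$.

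\medskip
\textbf{Part 3: the clique is active.}

Rescale so that $h_0=1$. Some particle has $|v_0|+a_0>\theta$ and $Z_0\le NM$. We use it to show that, for structural $T_2$ and $\delta_2>0$,
\begin{equation}\label{drop}
\P_0(h_{T_2}\le1-\delta_2)\ge\delta_2 .
\end{equation}

For a small structural $\delta$, we surely have $h_2\le1-\delta$, or else $a_t\ge\delta$ for some $t\le2$. Otherwise $|v_0|\ge\theta/2$, and (\ref{free}) and (\ref{gap}) give $|\phi(\bar x_t)-1|\le C\delta$ for $t=0,1,2$. These three points are aligned. By strong convexity, $\phi(\bar x_1)$ lies at least $\omega^3|v_0|^2$ below the chord between the other two. This is impossible for small $\delta$.

Suppose then that $a_t\ge\delta$. By Lemma \ref{anti}, with conditional probability at least $1/2$ we have $|\rho(y_{t+1})-1|\ge\delta'$, for a structural $\delta'>0$. Let the particle brake near $y_{t+1}$. If $\rho(y_{t+1})\le1-\delta'$, it reaches a height at most $1-\delta'/2$. If $\rho(y_{t+1})\ge1+\delta'$, it reaches a state where $|g-x|\ge\delta'/(2L)$ and $|v|\le\delta'':=\theta_0\delta'/(4L)$. Since $|g|\le1$, Lemma \ref{control} applies with $\iota=0$ and $\xi=-\delta''g-\omega v$. With probability bounded below, it brings the particle within any fixed distance of $(1-\delta'')g$. By convexity $\phi((1-\delta'')g)\le1-\delta''$. This proves (\ref{drop}).

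Finally take $\tau=T_2$ and
\[
X=-K_3\delta_2\one_{\{h_{T_2}\le1-\delta_2\}}+CT_2+D_{T_2}+K_2 .
\]
Then $\E_0X\le-1$ for $K_3$ large enough, and Lemma \ref{drift} holds with $T^*=\max(T_1,T,T_2)$. \qed

\end{document}
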